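# Which ROC curves come from log-concave densities, and when do they determine the measurement scale?

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the ROC curves generated by two log-concave densities. Equivalently, we decide when one increasing transformation can make two distributions log-concave simultaneously. The criterion is a Hardy-type inequality for the curve, and it fails for some smooth concave curves. If it holds and the two distributions have the same support, there is a most convex and a most concave admissible transformation, and both are obtained from a Riccati equation. For log-concave densities that are positive on the whole line, the transformation is unique up to affine maps if and only if the second derivatives of the two log-densities are mutually singular measures. In that case the measurement scale can be recovered from the ranks of two samples alone. We construct a rank-based confidence set for the scale with finite-sample coverage. It shrinks at rate $n^{-1/2}$ for piecewise linear log-densities without common knots, whereas no honest confidence set attains this rate if the supports of the two measures meet.

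## 1 Introduction

A diagnostic marker with distribution function $F$ among controls and $G$ among cases has the receiver operating characteristic (ROC) curve

$$R(t;F,G)=1-G\bigl(F^{-1}(1-t)\bigr),\qquad t\in(0,1).$$

This curve is unchanged by strictly increasing transformations of the marker. Rufibach (2011) estimates it by inserting log-concave maximum likelihood estimates of $F$ and $G$, and notes that the estimator does not share this invariance. Neither does the underlying assumption. For instance, the Lomax densities used in that paper to study misspecification become log-concave after taking logarithms.

For normal distributions the usual remedy is the semiparametric binormal model, which requires normality only after an unknown transformation (Hsieh and Turnbull, 1996). We study the model in which normality is replaced by log-concavity. A single continuous distribution can always be transformed into a log-concave one. For two distributions and one transformation, two questions arise. Which ROC curves does the model contain? And what does the curve reveal about the transformation?

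To our knowledge, neither question has been studied. Gneiting and Vogel (2018) characterize unrestricted and concave ROC curves. Seregin and Wellner (2010) and Ki, Kim and Guntuboyina (2026) enlarge the log-concave class, and Hazelton (2011) tests for it, all on a given scale. Transformation models for ROC curves typically specify a parametric family on the latent scale (Sewak and Hothorn, 2022). Horowitz (1996) estimates a transformation at rate $n^{-1/2}$ with an unknown error distribution, using a linear regression structure with a continuous covariate. Here there are only two groups, and no relation between their distributions is assumed.

We build on Bobkov's (1996) description of one log-concave distribution through its quantile function. For one linear second-order differential operator, the link between positive solutions, Riccati equations and nonnegative quadratic forms is classical (Hartman, 1964, Chapter XI). Our problem requires a common positive supersolution of two operators, and we adapt that argument to it. The extremal scales below resemble Debreu's (1976) least concave utility functions, which arise from transforming the range of a function rather than its argument.

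Section 2 recalls facts on log-concave densities and Section 3 defines the model. The main results are stated in Section 4 and illustrated in Section 5. Section 6 treats inference from ranks and Section 7 concludes. All proofs of these results are given in the appendix.

## 2 Log-concave densities

Let $\mathcal F$ be the set of distribution functions on $\mathbb R$ that have a log-concave density. For $F\in\mathcal F$ with density $f$, put $I_F(t)=f(F^{-1}(1-t))$. By Bobkov (1996, Proposition A.1), $I_F$ is concave and positive on $(0,1)$. Conversely, every concave positive function $I$ on $(0,1)$ equals $I_F$ for some $F\in\mathcal F$, given up to translation by

$$F^{-1}(1-t)=-\int_{1/2}^t\frac{du}{I(u)}.\tag{1}$$

Concavity implies

$$2\min(t,1-t)\le I_F(t)/I_F(1/2)\le 2.\tag{2}$$

Throughout, derivatives are right derivatives. We write $dw$ for the Stieltjes measure of a right-continuous function $w$ of locally bounded variation, and $M_+$ for the positive part of a signed measure $M$.

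If $f=e^\varphi$, we call $-d\varphi'$ the *curvature measure* of $F$. It lives on the interior of the support. For a normal distribution it is a multiple of Lebesgue measure, and for piecewise linear $\varphi$ it consists of atoms at the knots.

## 3 LC curves and LC scales

We call $R$ an *LC curve* if $R=R(\cdot;F,G)$ for some $F,G\in\mathcal F$. The estimators of Rufibach (2011), smoothed or not, are always LC curves. Apart from the constants $0$ and $1$, which come from non-overlapping supports, every LC curve is a continuous nondecreasing function for which

$$\Delta=\{t\in(0,1):0<R(t)<1\}$$

is a nonempty open interval. We call $R$ *regular* if it extends to an increasing homeomorphism of $[0,1]$. For an LC curve this means that $F$ and $G$ have the same support.

The following smoothness condition will turn out to be necessary.

- **C1** On $\Delta$, the curve $R$ has a positive continuous derivative, and $\log R'$ is locally a difference of two convex functions.

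Under C1, define on $\Delta$

$$b=(\log R')',\qquad U(t)=\min\Bigl\{\frac1t,\ \frac{R'(t)}{R(t)}-b(t)\Bigr\},\qquad L(t)=\max\Bigl\{\frac{-1}{1-t},\ \frac{-R'(t)}{1-R(t)}-b(t)\Bigr\}.$$

For $s<t$ in $\Delta$ and a Lipschitz function $\chi$ on $[s,t]$, let

$$Q_{s,t}(\chi)=\int_s^t\chi'^2\,du-M_+\bigl((s,t]\bigr),\qquad M=\chi^2\,db+\bigl(b\chi\chi'-\tfrac14b^2\chi^2\bigr)\,du .$$

For a right-continuous $w$ of locally bounded variation, let

$$\Psi(w)=dw+w^2\,du+(db+bw\,du)_+ .$$

We call $w$ a *solution*, *subsolution* or *supersolution* if $\Psi(w)=0$, $\Psi(w)\le0$ or $\Psi(w)\ge0$, respectively. For smooth $R$, solutions satisfy the Riccati equation $w'=-w^2-(b'+bw)_+$.

To discuss transformations, let $F_0$ and $G_0$ be the distribution functions of the marker as observed.

- **C2** $F_0$ and $G_0$ are continuous and strictly increasing on $\mathbb R$.

Any common support interval can be mapped to $\mathbb R$, so C2 covers such cases too. An *LC scale* is an increasing function $h:\mathbb R\to\mathbb R$ with $F_0=F\circ h$ and $G_0=G\circ h$ for some $F,G\in\mathcal F$. Through $h=F^{-1}\circ F_0$, LC scales correspond to the pairs in $\mathcal F$ with ROC curve $R(\cdot;F_0,G_0)$. We say that the scale is *unique* if any two LC scales differ by an affine map.

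## 4 Main results

**Theorem 4.1.** *Let $R:(0,1)\to[0,1]$ be continuous and nondecreasing with $\Delta\ne\emptyset$. The following are equivalent.*

1. *$R$ is an LC curve.*
2. *C1 holds, and for all $s<t$ in $\Delta$ and all Lipschitz $\chi$,*
$$Q_{s,t}(\chi)+U(s)\chi(s)^2-L(t)\chi(t)^2\ge0.\tag{3}$$
3. *C1 holds, and there is a solution $w$ on $\Delta$ with $L\le w\le U$.*

*If $R$ is regular, it suffices to require (3) for $\chi(s)=\chi(t)=0$, and the bounds on $w$ may be omitted.*

Thus a regular curve with three continuous derivatives and $R'>0$ is an LC curve if and only if, with $b=R''/R'$,

$$\int_0^1\chi'^2\,du\ \ge\ \int_0^1\bigl(b'\chi^2+b\chi\chi'-\tfrac14b^2\chi^2\bigr)_+\,du$$

for all compactly supported Lipschitz $\chi$. The criterion decides whether a transformation can make the log-concave estimator consistent.

**Corollary 4.2.** *Assume C2 and put $R=R(\cdot;F_0,G_0)$. If $R$ satisfies the criterion, the log-concave ROC estimator is uniformly consistent after a suitable transformation of the data. If not, there is a $\delta>0$ such that the estimator has uniform distance at least $\delta$ from $R$, for every sample and every transformation, including data-dependent ones.*

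Next we determine how much freedom is left in the transformation.

**Theorem 4.3.** *Assume C2 and that $R=R(\cdot;F_0,G_0)$ is an LC curve.*

*(a) There are a smallest solution $w^-$ and a largest solution $w^+$ on $(0,1)$. The functions $h^\pm$ defined by*

$$h^\pm\bigl(F_0^{-1}(1-t)\bigr)=-\int_{1/2}^t\exp\Bigl(-\int_{1/2}^u w^\pm\Bigr)du$$

*are LC scales. For every LC scale $h$, the map $h^+\circ h^{-1}$ is convex and $h^-\circ h^{-1}$ is concave. The scale is unique if and only if $w^-=w^+$. Otherwise the functions $I_F$ belonging to the LC scales form an infinite-dimensional convex cone.*

*(b) Let $F,G\in\mathcal F$ generate $R$, with curvature measures $\mu$ and $\nu$. If the scale is unique, then $\mu$ and $\nu$ are mutually singular. If $F$ and $G$ have support $\mathbb R$, the converse holds as well.*

Part (a) gives attained bounds for every ratio $(h(x_3)-h(x_2))/(h(x_2)-h(x_1))$ with $x_1<x_2<x_3$. The idea behind (b) is that a change of scale uses up curvature of both log-densities at the same place. This is impossible if they never bend together.

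## 5 Illustration

**Familiar curves.** Binormal and bilogistic curves are LC curves, and their scale is not unique, since both curvature measures have positive densities. The beta curves of Gneiting and Vogel (2018) are also LC curves: take $F$ logistic, so that $g\propto(1-F)^pF^q$ with $p,q>0$.

**Laplace distributions.** For two Laplace distributions with different modes, $\mu$ and $\nu$ are atoms at different points. Hence no other log-concave pair has the same ROC curve, apart from affine images. The same holds for any two piecewise linear log-densities on $\mathbb R$ without a common knot.

**A family with a threshold.** For $c>0$, let $R_c$ be the regular concave curve with

$$R_c'(t)\propto\exp\{c\,(\tfrac12-t)_+\}.$$

Here $db=c\,\delta_{1/2}$. Tent functions $\chi$ with peak $1$ at $1/2$ have $\int\chi'^2$ arbitrarily close to $4$. So $R_c$ is not an LC curve if $c>4$.

For $c\le4$, take $f(x)=e^{-|x|}/2$ and $g=f\cdot R_c'(1-F)$. Then $\log g(x)=-|x|+\frac c2(1-e^{-x})1_{\{x>0\}}$ up to a constant, and

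$$\mu=2\delta_0,\qquad \nu=\bigl(2-\tfrac c2\bigr)\delta_0+\tfrac c2e^{-x}1_{\{x>0\}}\,dx .$$

Thus there are infinitely many scales for $c<4$, exactly one for $c=4$, and none for $c>4$. By Corollary 4.2, Bernstein polynomials of $R_5$ of high degree are concave polynomial ROC curves that are not LC curves.

## 6 Confidence sets from ranks

Let $\mathbb F_m$ and $\mathbb G_n$ be the empirical distribution functions of independent samples from $F_0$ and $G_0$. For nondecreasing $h:\mathbb R\to\mathbb R$ and $\tilde F,\tilde G\in\mathcal F$, put

$$D(h,\tilde F,\tilde G)=\max\bigl\{\sqrt m\,\|\tilde F\circ h-\mathbb F_m\|_\infty,\ \sqrt n\,\|\tilde G\circ h-\mathbb G_n\|_\infty\bigr\}.$$

For $\alpha\in(0,1)$ and $c_\alpha=\sqrt{\log(4/\alpha)/2}$, define

$$\mathcal C=\Bigl\{h:\ \inf_{\tilde F,\tilde G}D(h,\tilde F,\tilde G)\le c_\alpha\Bigr\}.$$

Intersecting a Kolmogorov band with a shape constraint is a standard device; see Dümbgen, Kolesnyk and Wilke (2017). As a point estimate we take any $(\hat h,\hat F,\hat G)$ at which $D$ is within $1$ of its infimum. The construction is equivariant under increasing homeomorphisms of $\mathbb R$. Hence $\hat F$, $\hat G$ and the values of $\hat h$ at the data can be chosen as functions of the ranks.

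We compare two scales on $K=[x_1,x_2]$ by

$$e_K(h,h_0)=\sup_{x\in K}\Bigl|\frac{h(x)-h(x_1)}{h(x_2)-h(x_1)}-\frac{h_0(x)-h_0(x_1)}{h_0(x_2)-h_0(x_1)}\Bigr|,$$

with $e_K=\infty$ if $h(x_1)=h(x_2)$. A confidence set is *honest* if, for every $(F_0,G_0)$ satisfying C2, it contains each LC scale with probability at least $1-\alpha$. Suprema over confidence sets are understood in outer probability.

**Theorem 6.1.** *Assume C2 and $n/m\to\lambda\in(0,\infty)$, and put $R=R(\cdot;F_0,G_0)$.*

*(a) The set $\mathcal C$ is honest. If $R$ is not an LC curve, then $P(\mathcal C=\emptyset)\to1$. If it is, then $R(\cdot;\hat F,\hat G)-R=O_p(n^{-1/2})$ uniformly on compact subsets of $(0,1)$.*

*Now let $h_0$ be an LC scale whose densities $e^\varphi,e^\gamma$ are positive on $\mathbb R$, with curvature measures $\mu,\nu$. Put $E_K=\sup\{e_K(h,h_0):h\in\mathcal C\cup\{\hat h\}\}$.*

*(b) $E_K\to_p0$ for every $K$ if and only if $\mu$ and $\nu$ are mutually singular.*

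*(c) $E_K=O_p(n^{-1/2})$ for every $K$ under the following condition.*

- **C3** *$\mathbb R$ is a union of finitely many open intervals, on each of which $\varphi$ or $\gamma$ is affine.*

*(d) If the closed supports of $\mu$ and $\nu$ meet, there is a $K$ such that no honest confidence set $\mathcal C'$, whether rank-based or not, satisfies $\sup_{h\in\mathcal C'}e_K(h,h_0)=O_p(n^{-1/2})$.*

By (a), rejecting when $\mathcal C=\emptyset$ is a consistent test, with finite-sample level $\alpha$, of log-concavity on some scale. Also, $R(\cdot;\hat F,\hat G)$ is a transformation-invariant, root-$n$ consistent log-concave ROC estimator.

For two Laplace distributions with different modes, (c) says that the ranks recover the measurements on compact sets, up to an affine map, at the parametric rate. This uses log-concavity only, and not the Laplace form. For $R_4$ the scale is recovered too, but by (d) more slowly.

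## 7 Conclusions

Log-concavity on an unknown scale is a testable restriction on the ROC curve, described exactly by (3). Concavity and smoothness of the curve do not imply it. Where it holds, ordinal information bounds the scale between two explicit extremes, and for a nonparametric class of pairs it determines the scale.

Two matters remain open. We give no efficient algorithm for $\mathcal C$ or $\hat h$. Moreover, Theorem 6.1 does not give the rate when $\mu$ and $\nu$ have disjoint supports that alternate infinitely often in a tail. This is the only case covered by neither (c) nor (d).

# Appendix

## A Proof of Theorem 4.1

**Lemma A.1.** *Assume C1. If $w$ is a subsolution and $\tilde w$ a supersolution on $[s,t]\subset\Delta$, and $w(s)\le\tilde w(s)$, then $w\le\tilde w$ on $[s,t]$.*

*Proof.* For $z=w-\tilde w$ we have

$$dz\le(|w+\tilde w|+|b|)\,|z|\,du\le C|z|\,du .$$

Suppose $z(t')>0$, and let $\sigma=\sup\{u\in[s,t']:z(u)\le0\}$. Since $z$ has no upward jumps, $z(\sigma)\le0$. Hence $0<z(u)\le C\int_\sigma^uz$ on $(\sigma,t']$, which contradicts Gronwall's inequality. $\square$

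**Step 1: $R$ is an LC curve if and only if C1 holds and there is a subsolution on $\Delta$ with $L\le w\le U$.**

Let $R=R(\cdot;F,G)$ with $F,G\in\mathcal F$, and put $I=I_F$, $J=I_G$. On $\Delta$ we have $G^{-1}(1-R(t))=F^{-1}(1-t)$. Therefore $R$ is continuously differentiable there, with

$$J\circ R=R'I.\tag{4}$$

It follows that $\log R'$ is locally Lipschitz, with derivative $b=(J'\circ R-I')/I$ of locally bounded variation. This is C1.

Now assume C1. Let $w$ be right-continuous and of locally bounded variation, put $I=\exp\int w$ on $\Delta$, and define $J$ on $R(\Delta)$ by (4). Then $I'=wI$ and $J'\circ R=(w+b)I$. Consequently

$$dI'=I\,(dw+w^2du),\qquad d(J'\circ R)=I\,(dw+w^2du+db+bw\,du).$$

Both measures are nonpositive if and only if $\Psi(w)\le0$. So $I$ and $J$ are both concave exactly when $w$ is a subsolution.

A concave positive function on an open subinterval of $(0,1)$ has a concave positive extension to $(0,1)$ if and only if all its tangents are nonnegative at $0$ and $1$. For sufficiency, take the lower envelope of the tangents. For $I$ and $J$ this condition reads

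$$-\frac1{1-t}\le w\le\frac1t,\qquad-\frac{R'}{1-R}\le w+b\le\frac{R'}R,$$

that is, $L\le w\le U$. Necessity in Step 1 follows by taking $w=I_F'/I_F$.

For sufficiency, extend $I$ and $J$ and let $F,G\in\mathcal F$ be given by (1). By (4), the functions $G^{-1}(1-R(t))$ and $F^{-1}(1-t)$ have the same derivative on $\Delta$, so they agree after translating $G$. Hence $R(\cdot;F,G)=R$ on $\Delta$. At an endpoint of $\Delta$ inside $(0,1)$ the common value is $0$ or $1$, so by monotonicity the curves agree on all of $(0,1)$.

If $R$ is regular, then $\Delta=R(\Delta)=(0,1)$ and no extension is needed. In that case every subsolution on $(0,1)$ yields a pair in $\mathcal F$, and satisfies $L\le w\le U$ automatically. Step 1 proves in particular that 3 implies 1.

**Step 2: 1 implies 2.**

Put $N=db+bw\,du$. Expanding $d(w\chi^2)=\chi^2dw+2w\chi\chi'du$ gives two identities of measures:

$$\chi'^2du-d(w\chi^2)=(\chi'-w\chi)^2du-\chi^2(dw+w^2du),\tag{5}$$

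$$\chi'^2du-M-d(w\chi^2)=\bigl(\chi'-(w+\tfrac b2)\chi\bigr)^2du-\chi^2(dw+w^2du+N).\tag{6}$$

For the subsolution of Step 1, both right-hand sides are nonnegative. Hence $\chi'^2du-M_+\ge d(w\chi^2)$. Integrating over $(s,t]$,

$$Q_{s,t}(\chi)\ge w(t)\chi(t)^2-w(s)\chi(s)^2\ge L(t)\chi(t)^2-U(s)\chi(s)^2 .$$

**Step 3: 2 implies 3.**

Write $db=b'du+db^{\rm sing}$, fix $s\in\Delta$, and put $\Sigma(t)=(db^{\rm sing})_+((s,t])$. For $z=w+\Sigma$, the equation $\Psi(w)=0$ becomes

$$z'=-(z-\Sigma)^2-\bigl(b'+b(z-\Sigma)\bigr)_+ .\tag{7}$$

This is a Carathéodory equation whose right-hand side is locally Lipschitz in $z$. So there is a unique solution $w_s$ with $w_s(s)=U(s)$ on a maximal interval $[s,\tau)$. It is nonincreasing, and $\tau<\sup\Delta$ can occur only if $w_s(t)\to-\infty$ as $t\uparrow\tau$.

Fix $t\in(s,\tau)$ and take $w=w_s$. Let $B\subset(s,t]$ be a positive set in the Hahn decomposition of $N$, so that $N_+=1_BN$. Define the positive Lipschitz function

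$$\chi(u)=\exp\int_s^u\bigl(w+\tfrac12b\,1_B\bigr).$$

The right-hand side of (5) vanishes on $(s,t]\setminus B$, and that of (6) vanishes on $B$. Adding the two contributions,

$$Q_{s,t}(\chi)\le\int_s^t\chi'^2du-M(B)=w_s(t)\chi(t)^2-U(s)\chi(s)^2 .$$

Together with (3) this gives $w_s(t)\ge L(t)$. Since $L$ is locally bounded, $\tau=\sup\Delta$.

The function $1/t$ satisfies $dw+w^2du=0$, and $R'/R-b$ satisfies $dw+w^2du+db+bw\,du=0$. Both are therefore supersolutions, and Lemma A.1 gives $w_s\le U$. Applying the lemma again, $w_{s'}\le w_s$ to the right of $s$ whenever $s'<s$. Thus

$$w^+=\lim_{s\downarrow\inf\Delta}w_s$$

exists and lies between $L$ and $U$. By dominated convergence in the integrated form of (7), it is a solution.

**Step 4: the regular case.**

Suppose that (3) holds whenever $\chi$ vanishes at both endpoints. Extend an arbitrary Lipschitz $\chi$ on $[s,t]$ linearly so that it vanishes at $s'\in(0,s)$ and $t'\in(t,1)$. Then

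$$0\le Q_{s',t'}(\chi)\le Q_{s,t}(\chi)+\frac{\chi(s)^2}{s-s'}+\frac{\chi(t)^2}{t'-t}.$$

Letting $s'\to0$ and $t'\to1$ gives (3) with $1/s$ and $-1/(1-t)$ in place of $U(s)$ and $L(t)$. Step 3 applies with these bounds and yields a solution on $(0,1)$. By the end of Step 1, $R$ is an LC curve. $\square$

## B Compactness and proof of Corollary 4.2

**Lemma B.1.** *Assume C2. Let $h_k$ be nondecreasing and $F_k,G_k\in\mathcal F$, with $F_k\circ h_k\to F_0$ and $G_k\circ h_k\to G_0$ pointwise. Then, after increasing affine changes, a subsequence of $(h_k)$ converges locally uniformly to an LC scale.*

*Proof.* Call $F\in\mathcal F$ standardized if $F^{-1}(1/2)=0$ and $I_F(1/2)=1$. By (1), (2) and concavity, every standardized sequence has a subsequence whose quantile functions converge, locally uniformly on $(0,1)$, to that of a member of $\mathcal F$.

Change $(h_k,F_k,G_k)$ affinely so that $F_k$ is standardized. Write $G_k^{-1}=p_k+q_kH_k^{-1}$ with $H_k$ standardized. Along a subsequence, $F_k^{-1}\to F^{-1}$ and $H_k^{-1}\to H^{-1}$. For fixed $x$ and large $k$,

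$$h_k(x)=F_k^{-1}\bigl(F_k(h_k(x))\bigr)=p_k+q_kH_k^{-1}\bigl(G_k(h_k(x))\bigr).$$

The first equality gives $h_k\to h=F^{-1}\circ F_0$, locally uniformly by monotonicity. The second, used at two points, gives $p_k\to p$ and $q_k\to q>0$. So $h=G^{-1}\circ G_0$, where $G^{-1}=p+qH^{-1}$. $\square$

*Proof of Corollary 4.2.* On an LC scale, the log-concave maximum likelihood estimates are consistent in total variation (Cule and Samworth, 2010). The estimated ROC curve then converges pointwise, and hence uniformly, because it is monotone and $R$ is regular.

Conversely, suppose that LC curves $R(\cdot;F_k,G_k)$ converge to $R$. The functions $h_k=F_k^{-1}\circ F_0$ satisfy the hypotheses of Lemma B.1, so $R$ is an LC curve. Hence a curve $R$ that violates the criterion has positive distance from all LC curves, and the estimator is always an LC curve. $\square$

## C Proof of Theorem 4.3

**Part (a).** By Step 1 of Appendix A, LC scales modulo affine maps correspond to subsolutions $w$ on $(0,1)$, through

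$$h(F_0^{-1}(1-t))=-\int_{1/2}^t\frac{du}{I(u)},\qquad I=\exp\int w .$$

Every subsolution satisfies $w(s)\le U(s)=w_s(s)$. Lemma A.1 gives $w\le w_s$ to the right of $s$, and so $w\le w^+$.

Reflecting the marker replaces $R(t)$ by $1-R(1-t)$, $b(t)$ by $-b(1-t)$ and $w(t)$ by $-w(1-t)$, up to the values at jumps. This preserves solutions and subsolutions. Hence there is also a solution $w^-$ below all subsolutions.

Let $I^\pm=\exp\int w^\pm$. The derivative of $h^+\circ h^{-1}$ at $h(F_0^{-1}(1-t))$ is $I(t)/I^+(t)$. This is nonincreasing in $t$, so $h^+\circ h^{-1}$ is convex. Likewise $h^-\circ h^{-1}$ is concave. Clearly the scale is unique exactly when $w^-=w^+$.

The positive functions $I$ for which $I$ and $(R'I)\circ R^{-1}$ are concave form a convex cone that is closed under pointwise minima. If $w^-\ne w^+$, the ratio $I^-/I^+$ takes an interval of values. For $c$ inside this interval, the functions $\min(I^-,cI^+)$ belong to the cone and are linearly independent.

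**Part (b).** Let $f=e^\varphi$ and $g=e^\gamma$ on the interior $S$ of their common support. Every other LC scale is obtained from the given one by an increasing $C^1$ map $T$ on $S$. Put $v=1/T'$.

If $\tilde F$ is the image of $F$ under $T$, then $I_{\tilde F}(1-F(x))=f(x)v(x)$. So $\tilde F\in\mathcal F$ if and only if $v$ is locally Lipschitz and $(fv)'/f=v'+\varphi'v$ is nonincreasing. The same applies to $G$. Thus LC scales correspond to the positive, locally Lipschitz $v$, with $v'$ of locally bounded variation, such that

$$dv'+\varphi'v'\,dx\le v\,d\mu,\qquad dv'+\gamma'v'\,dx\le v\,d\nu .\tag{8}$$

The scale is unique exactly when every such $v$ is constant.

Suppose first that $\mu$ and $\nu$ are not mutually singular. Then there is a measure $\kappa\le\mu\wedge\nu$ that charges an interval $[y_0,y_1)$ with closure in $S$. Let $\rho\ge0$ be an upper bound for $\varphi'$ and $\gamma'$ on this interval, and put

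$$p(x)=1_{[y_0,y_1)}(x)\int_{[y_0,x]}e^{-\rho(x-y)}\,\kappa(dy),\qquad v(x)=1+\int_{-\infty}^xp .\tag{9}$$

Then $p\ge0$, $v\ge1$ and $dp\le d\kappa-\rho p\,dx$. Hence $v$ satisfies (8), and it is not constant.

Now let $S=\mathbb R$, and let $A$ be a Borel set with $\mu(A)=0=\nu(A^c)$. Put $\beta=\varphi'1_A+\gamma'1_{A^c}$. Use the first inequality of (8) on $A$ and the second on $A^c$. This gives $dv'+\beta v'dx\le0$, so

$$P(x)=v'(x)\exp\int_0^x\beta$$

is nonincreasing. Since $f$ and $g$ are integrable and log-concave, $\beta\le0$ near $+\infty$ and $\beta\ge0$ near $-\infty$.

If $P$ is negative somewhere, then $v'$ is bounded above by a negative constant near $+\infty$. If $P$ is positive somewhere, then $v'$ is bounded below by a positive constant near $-\infty$. Either case contradicts $v>0$. Hence $v'=0$. $\square$

## D Proof of Theorem 6.1

Let $\mathcal N(\varepsilon)$ be the set of nondecreasing $h$ for which some $\tilde F,\tilde G\in\mathcal F$ satisfy

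$$\|\tilde F\circ h-F_0\|_\infty\le\varepsilon,\qquad\|\tilde G\circ h-G_0\|_\infty\le\varepsilon .\tag{10}$$

Put $Z=\max\{\sqrt m\|\mathbb F_m-F_0\|_\infty,\sqrt n\|\mathbb G_n-G_0\|_\infty\}$. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's (1990) constant gives $P(Z>z)\le4e^{-2z^2}$. Set

$$\varepsilon_n=(2Z+c_\alpha+1)/\sqrt{m\wedge n}=O_p(n^{-1/2}).$$

Then $\mathcal C\subset\mathcal N(\varepsilon_n)$. If an LC scale exists, then $\inf D\le Z$, so $(\hat h,\hat F,\hat G)$ also satisfies (10) with $\varepsilon=\varepsilon_n$.

**Part (a).** On the event $\{Z\le c_\alpha\}$, which has probability at least $1-\alpha$, the set $\mathcal C$ contains all LC scales. If $R$ is not an LC curve, Lemma B.1 shows that $\mathcal N(\varepsilon)$ is empty for small $\varepsilon$.

Evaluating (10) at $F_0^{-1}(1-t)$ gives, for $\tilde R=R(\cdot;\tilde F,\tilde G)$ and $t\in(\varepsilon,1-\varepsilon)$,

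$$\tilde R(t-\varepsilon)-\varepsilon\le R(t)\le\tilde R(t+\varepsilon)+\varepsilon .$$

The last claim follows because a regular LC curve is locally Lipschitz.

For the remaining parts we transform the data by the homeomorphism $h_0$. So we may assume that $h_0$ is the identity, $F_0=F$ and $G_0=G$.

**Part (b).** If $\mu\perp\nu$, every LC scale is affine by Theorem 4.3. Lemma B.1 then gives $\sup_{h\in\mathcal N(\varepsilon)}e_K(h,h_0)\to0$ as $\varepsilon\to0$. Otherwise there is an LC scale that is not affine on some $K$, and $\mathcal C$ contains it with probability at least $1-\alpha$.

**Part (c).** We show that (10) implies $e_K(h,h_0)\le C\varepsilon$ for small $\varepsilon$. Constants $C$ depend only on $F$, $G$, $K$ and the cover in C3, and may change from line to line.

*The cover.* Take a minimal subcover $O_1,\dots,O_q$, ordered from left to right. Then $q\ge2$, only consecutive intervals meet, and each $W_j=O_j\cap O_{j+1}$ is a bounded nonempty interval. Divide $W_j$ into equal thirds $W_j^-,W_j^0,W_j^+$, from left to right. Let $K'$ be a compact interval containing $K$ and all $W_j$.

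*Two approximations to $h$.* For small $\varepsilon$ we have $h(x_1)<h(x_2)$. After an affine change we may assume $h(x_1)=x_1$ and $h(x_2)=x_2$. Fix a compact interval $V\subset(0,1)$ containing $F(K')$ and $G(K')$ in its interior.

By (2), the ratio of any two values of $(\tilde F^{-1})'$ on $V$ is at most $C$. Moreover, $\tilde F^{-1}$ maps $[\tilde F(x_1),\tilde F(x_2)]\subset V$ onto $K$, and this interval has length at least $(F(x_2)-F(x_1))/2$. Hence $1/C\le(\tilde F^{-1})'\le C$ on $V$. The same holds for $\tilde G$. Therefore $T_1=\tilde F^{-1}\circ F$ and $T_2=\tilde G^{-1}\circ G$ satisfy

$$1/C\le T_i'\le C,\qquad|T_i-h|\le C\varepsilon\qquad\text{on }K'.\tag{11}$$

The function $v_i=1/T_i'$ satisfies the $i$th inequality of (8) on all of $\mathbb R$, and $T_i''=-v_i'/v_i^2$ almost everywhere.

*Monotone quantities.* Put $i(j)=1$ if $\varphi$ is affine on $O_j$, and $i(j)=2$ otherwise. Let $\beta_j$ be the slope of the corresponding log-density on $O_j$. By (8),

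$$P_j(x)=e^{\beta_jx}\,v_{i(j)}'(x)$$

is nonincreasing on $O_j$. We have $\beta_1>0>\beta_q$. As in Appendix C, positivity of $v_1$ and $v_2$ forces $P_1\le0$ on $O_1$ and $P_q\ge0$ on $O_q$.

*Passing the bounds along the cover.* Suppose that $P_j\le C\varepsilon$ on $W_j^-$. Then $T_{i(j)}''\ge-C\varepsilon$ there. So the second difference of $T_{i(j)}$ at the endpoints and midpoint of $W_j^-$ is at least $-C\varepsilon$. By (11), the same holds for $T_{i(j+1)}$.

A second difference is the integral of the second derivative against a nonnegative kernel. Hence $T_{i(j+1)}''\ge-C\varepsilon$ on a subset of $W_j^-$ of positive measure, and $P_{j+1}\le C\varepsilon$ at some point of $W_j^-$. By monotonicity this bound holds on the part of $O_{j+1}$ to the right of $W_j^-$, which includes $W_{j+1}^-$. Starting from $P_1\le0$, induction gives this upper bound for every $j$.

Starting from $P_q\ge0$ and using the intervals $W_j^+$, the symmetric argument gives $P_j\ge-C\varepsilon$ on the part of $O_j$ to the left of $W_j^+$.

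*Conclusion.* Let $A_j$ be the part of $O_j\cap K'$ to the right of $W_{j-1}^-$ and to the left of $W_j^+$, omitting the first restriction for $j=1$ and the second for $j=q$. We have shown that $|T_{i(j)}''|\le C\varepsilon$ on $A_j$. By (11), $h$ is within $C\varepsilon$ of an affine function on $A_j$.

The $A_j$ cover $K'$, and $A_j\cap A_{j+1}\supset W_j^0$. So consecutive affine functions differ by at most $C\varepsilon$ on $W_j^0$, and hence on $K'$. Thus $h$ is within $C\varepsilon$ of a single affine function on $K'$. Since $h$ fixes $x_1$ and $x_2$, we obtain $|h(x)-x|\le C\varepsilon$ on $K$.

**Part (d).** Let $x_0$ belong to both supports, let $K=[x_0-1,x_0+1]$, and fix $\delta\in(0,1)$. Let $\mu_\delta$ be the restriction of $\mu$ to $(x_0-\delta,x_0+\delta)$, normalized to a probability measure. Put

$$\psi(x)=\int(x-y)_+\,\mu_\delta(dy)-(x-x_0)_+ .$$

Then $|\psi|\le\delta$, $|\psi'|\le1$ and $d\psi'=\mu_\delta-\delta_{x_0}$. For small $\eta\in(0,1)$, the density $f_\eta\propto fe^{\eta\psi}$ is log-concave, with curvature measure

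$$\mu-\eta\mu_\delta+\eta\delta_{x_0}\ge\eta\delta_{x_0}.$$

Define $g_\eta$ from $g$ and $\nu$ in the same way.

Apply (9) to $(f_\eta,g_\eta)$ with $\kappa=\eta\delta_{x_0}$, the interval $[x_0,x_0+1)$, and a bound $\rho$ that does not depend on $\delta$ or $\eta$. This yields an LC scale $h_\eta(x)=\int_{x_0}^x1/v$ for the perturbed pair. It has slope $1$ to the left of $x_0$, while $h_\eta(x_0+1)\le1-c\eta$. Hence $e_K(h_\eta,h_0)\ge c\eta/4$, where $c>0$ does not depend on $\delta$ or $\eta$.

By Hoeffding's lemma,

$$\mathrm{KL}(f\,\|\,f_\eta)=\log\int e^{\eta\psi}f-\eta\int\psi f\le\eta^2\delta^2/2,$$

and likewise for $g$. By Pinsker's inequality, the laws of the data under the two pairs are at total variation distance at most $\eta\delta\sqrt{m+n}/2$.

Choose $\eta=(1-\alpha)/(\delta\sqrt{m+n})$, which is small enough for large $n$. An honest set $\mathcal C'$ contains $h_\eta$ with probability at least $1-\alpha$ under the perturbed pair. It therefore does so with probability at least $(1-\alpha)/2$ under $(f,g)$. On that event,

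$$\sqrt{m+n}\,\sup_{h\in\mathcal C'}e_K(h,h_0)\ge\frac{c\,(1-\alpha)}{4\delta}.$$

Since $\delta$ is arbitrary, the left-hand side is not bounded in probability. $\square$

**Comments on the assumptions.** Theorem 4.1 needs no condition on the supports. In the converse part of Theorem 4.3(b), the support condition cannot be dropped: two identical uniform distributions have $\mu=\nu=0$, but their ROC curve is generated by every pair $F=G\in\mathcal F$. For a common support other than $\mathbb R$, uniqueness is still decided by the criterion $w^-=w^+$.
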